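# Learning Pareto Fronts: Query Complexity up to a Constant Factor and a Linear Exponent for Diagonal Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** An upward-closed subset of $[0,1]^n$, $n\ge2$, is accessible through membership queries. We seek inner approximations of the set and of its complement that leave a volume of at most $\delta$ undecided. For $0<\delta\le\delta_0<1$ we prove that the worst-case number of queries is
$$\Theta\left(\left(\frac{\sqrt{2\pi n/e}}{\Phi^{-1}((1+\delta)/2)}\right)^{n-1}\right),$$
where $\Phi$ is the standard normal distribution function and the implied constants depend only on $\delta_0$. The upper bound is deterministic. The lower bound holds even for randomized learners that may fail with probability $1/4$. We also study the diagonal search of Bakhirkin, Basset, Maler and Requeno, with exact line searches and without propagation of dominance. Its basic version stops within $O_n(\delta^{-(2n-1)})$ steps, whereas the known exponent was exponential in $n$. For the version that merges adjacent boxes, an exponential exponent is unavoidable.

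## 1 Introduction

The achievable costs of a problem with $n$ objectives form an upward-closed set $\overline X$, whose lower boundary carries the *Pareto front*. The valid parameters of a monotone Signal Temporal Logic formula have the same structure. In both cases a membership test requires a call to a solver or a monitor. We ask how many calls are needed to classify all of $[0,1]^n$ except for a region of volume $\delta$.

Bakhirkin, Basset, Maler and Requeno [3], following Maler [10], keep the undecided region as a list of boxes and repeatedly run a binary search on the diagonal of the largest one. Their convergence theorem [3, Prop. 3] bounds the number of steps by $O(\delta^{-\kappa_n2^{n-1}})$. Here $\kappa_n$ counts the boxes created in a step: $2^n-2$, or $2n-3$ if adjacent boxes are merged.

We improve this theorem in two ways. First, we determine the best possible bound. Put
$$\rho=\sqrt{2\pi n/e},\qquad a_\delta=\Phi^{-1}\Big(\frac{1+\delta}2\Big),\qquad N^*=(\rho/a_\delta)^{n-1}.$$
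For $n\ge2$ and $0<\delta\le\delta_0<1$, we show that $CN^*$ queries suffice (Theorem 1) and $cN^*$ are necessary (Theorem 2), where $c,C>0$ depend only on $\delta_0$. No limit is taken in $n$ or $\delta$, and no logarithmic factor is lost. When $\delta\le1/\sqrt n$, the formula reads $\Theta\big((2\sqrt{n/e}/\delta)^{n-1}\big)$.

Second, we return to the basic algorithm of [3], with exact line searches as in the original analysis and without propagation. We lower its exponent to $2n-1$, with a constant factor depending on $n$, and show that it cannot be less than $n-1$ (Theorem 3). With merged boxes the exponent is at least $2^{n-2}-1$ for $n\ge4$ (Proposition 4).

## 2 Related Work

The same problem arises in structural reliability, where it gives certain bounds on a failure probability [6,5]. The closest result is due to Bai, Wang, Chen and He [2], who show that $\delta^{-(n-1)}$ is the optimal order in fixed dimension. For small $\delta$ their adaptive grids use about $n^n\delta^{-(n-1)}$ queries. Their lower bound on the undecided volume after $N\ge4^{n-2}n^n$ queries has order $N^{-1/(n-1)}/(n-1)!$. The two bounds therefore differ by a superexponential factor in $n$.

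Hinrichs, Novak and Woźniakowski [8] use a half-space to obtain a deterministic lower bound, which in our setting is $2^n(1-\delta)$. For integrating real-valued monotone functions with error $\varepsilon$, Papageorgiou [11] gives bounds $(c/(n\varepsilon))^n$ and $(Cn/\varepsilon)^n$. Kunsch [9] shows that randomization reduces the cost of a fixed $L_1$ error to $\exp(\tilde O(\sqrt n))$. Theorem 2 rules out such a saving for inner approximations.

The maximin rule that we analyze is not ours. It is applied to grid points in [2], where its advantage is observed numerically but not proved. Three other ideas are borrowed. Our local length scale follows Zador's quantization theory [12]. Lemma 3 is a perturbed form of the Neyman–Pearson bound for a Gaussian shift. Moving mass along the order to find points with many comparable points is the method of supersaturation proofs on grids [7,1]. The main new ingredient is a coupling with relative accuracy $O(1/n)$, the precision needed to fix an $(n-1)$-th power up to a constant.

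## 3 Preliminaries

### 3.1 Notation

Let $X=[0,1]^n$, $n\ge2$, carry the componentwise order, and let ${\downarrow}x$ and ${\uparrow}x$ be the sets of points below and above $x$. A *monotone partition* $(\underline X,\overline X)$ consists of an upward-closed set $\overline X$ of *positive* points and its complement $\underline X$ of *negative* points. A query returns the sign of a point.

**Definition 1 (Approximation).** *An approximation is a pair consisting of a downward-closed set $\underline Y\subseteq\underline X$ and an upward-closed set $\overline Y\subseteq\overline X$. Its gap is $G=X\setminus(\underline Y\cup\overline Y)$. It is a $\delta$-approximation if $\mathrm{Vol}(G)\le\delta$.*

Write $\varphi=\Phi'$ and $v(a)=2\Phi(a)-1$, so that $v(a_\delta)=\delta$. Fix $\delta_0\in(0,1)$ and set
$$A=2a_{\delta_0},\qquad m=n-1,\qquad \tau(a)=\frac an\Big(\frac a\rho\Big)^m .$$
The positive constants $c,C,C_1,\dots$ and those implied by $\asymp$ depend only on $\delta_0$. We call $n$ *large* if it exceeds a threshold depending only on $\delta_0$.

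### 3.2 Gaussian coordinates

Applying $\Phi^{-1}$ to each coordinate preserves the order and carries volume on the open cube to the standard Gaussian measure $\gamma_n$ on $\mathbb R^n$. Let $u=\mathbf 1/\sqrt n$ and $H=u^\perp$. We write points as $z+tu$ with $z\in H$. Let $\gamma_H$ be the standard Gaussian measure on $H$ and $\phi_H$ its density.

The order is described by the simplex $\Delta=\{\eta\in H:\eta\le u\}$. For $s>0$,
$$z'+(t-s)u\le z+tu\iff z'-z\in s\Delta. \tag{1}$$
This simplex is the image of the probability simplex under $P\mapsto u-\sqrt nP$. Hence its $m$-dimensional volume is $|\Delta|=n^{n/2}/(n-1)!$, and a uniform point of it satisfies $\mathbb E|\eta|^2=m/(m+2)$.

Put $\ell(z)=\exp\big((|z|^2-m)/(2m)\big)$. Then $\phi_H=(2\pi e)^{-m/2}\ell^{-m}$, and Stirling's formula gives
$$\phi_H(z)\,(a\ell(z))^m\,|\Delta|\asymp(a/\rho)^m\qquad(a>0,\ z\in H). \tag{2}$$

**Lemma 1.** *Let $0<a\le A$, $2\le R\le2\sqrt{A/a}$ and $w=a\min(\ell,R)$. Then $a/2\le w\le2\sqrt{Aa}$, and $w$ is $(4A/\sqrt m)$-Lipschitz. For large $n$, under $\gamma_H$,*
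$$|\mathbb Ew-a|\le\frac{Ca}n,\qquad \mathbb E(w-a)^2+\mathbb E|\nabla w|^2\le\frac{Ca^2}n,\qquad \mathbb P(\ell>R)\le\frac C{nR^2}.$$

*Proof.* The range of $w$ follows from $\ell\ge e^{-1/2}$. Since $|z|^2=m(1+2\ln\ell)\le2m\ell$, on $\{\ell<R\}$ we have
$$|\nabla w|^2=a^2\ell^2|z|^2/m^2\le2a^2\ell^3/m\le16A^2/m.$$
Elsewhere $w$ is constant. For $q=1,2,3$ we have $\mathbb E\ell^q=e^{-q/2}(1-q/m)^{-m/2}=1+O(1/n)$, so $\mathbb E(\ell-1)^2=O(1/n)$. The claims now follow from $|\min(\ell,R)-1|\le|\ell-1|$, from $(\ell-R)_+\le(\ell-1)^2$, and from Chebyshev's inequality. ∎

## 4 Two Learning Procedures

Let $B$ be a box of positive volume with extreme corners $\underline x,\overline x$. An *exact line search* returns the number $\lambda\in[0,1]$ such that $\underline x+t(\overline x-\underline x)$ is negative for $t<\lambda$ and positive for $t>\lambda$. The point with parameter $\lambda$ cuts $B$ into sub-boxes $B_\alpha$, $\alpha\in\{0,1\}^n$, where $\alpha_j=0$ selects the lower part of side $j$. Up to null sets, $B_{0^n}$ is negative and $B_{1^n}$ is positive. If $0<\lambda<1$, the other sub-boxes are the *children* of $B$. Otherwise $B$ has no children.

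**Algorithm 1** Diagonal search [3, Algorithm 2]

> **Input:** an oracle and a bound $\delta$.
> 1. Set $L=\{X\}$.
> 2. While $\mathrm{Vol}(L)>\delta$, perform a *step*: search the diagonal of a box $B\in L$ of largest volume, classify $B_{0^n}$ and $B_{1^n}$, and replace $B$ by its children.

The second procedure chooses single queries.

**Definition 2 (Gain).** *The gain of $x$ with respect to $(\underline Y,\overline Y)$ is*
$$g(x)=\min\{\mathrm{Vol}({\downarrow}x\setminus\underline Y),\ \mathrm{Vol}({\uparrow}x\setminus\overline Y)\}.$$

**Algorithm 2** Maximin rule

> **Input:** an oracle and a bound $\delta$.
> 1. Set $\underline Y=\overline Y=\emptyset$.
> 2. While $\mathrm{Vol}(G)>\delta$, query a point $x$ with $g(x)\ge\frac12\max g$. Add ${\uparrow}x$ to $\overline Y$ if $x$ is positive, and ${\downarrow}x$ to $\underline Y$ otherwise.

Either answer shrinks the gap by at least $g(x)$. The gain is Lipschitz and can be computed from earlier answers, so a suitable $x$ can be found on a fine grid without using the oracle. Our bound counts queries, not the work of choosing them.

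## 5 Query Cost of the Maximin Rule

We show that a gap of volume $v(a)$ contains a point of gain at least $c\tau(a)$. To do so, we move a Gaussian point downward to a widely spread random position whose overall law is close to a shifted Gaussian.

### 5.1 A downward coupling

In this subsection $n$ is large, $0<a\le A$, and $w$ is the function of Lemma 1 with $R=2\sqrt{A/a}$. We put $\chi=e^{-a^2/2}$ and write $\|\cdot\|$ for the norm of $L^2(\gamma_H)$.

**Lemma 2.** *There is a pair $(Z,Z')$ with $Z\sim\gamma_H$ and $Z'-Z\in w(Z')\Delta$ such that:*

1. *$Z'$ has a density $\beta>0$ with respect to $\gamma_H$, and $\|\beta-1\|^2\le Ca^2/n$;*
2. *given $Z$, the point $Z'$ has a density with respect to $\gamma_H$ that is at most $C(\rho/a)^m$ on $\{\ell\le R\}$.*

*Proof.* Let $\Delta_0=\{\eta\in\Delta:|\eta|\le2\}$. Markov's inequality gives $|\Delta_0|\ge\frac34|\Delta|$. Take $\eta$ uniform on $\Delta_0$ and independent of $Z$. For large $n$ we have $|\nabla w|\le1/4$, so the contraction principle gives a unique solution of
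$$Z'=Z+w(Z')\eta.$$

For fixed $Z=z$, the map $z'\mapsto\eta=(z'-z)/w(z')$ is locally Lipschitz. Where $\eta\in\Delta_0$, its Jacobian is $w^{-m}(1-\eta\cdot\nabla w)\le\frac32w^{-m}$. The conditional Lebesgue density of $Z'$ is therefore at most $2w^{-m}/|\Delta|$. Claim 2 follows from (2).

For fixed $\eta$, the map $z'\mapsto z'-w(z')\eta$ is a bi-Lipschitz bijection of $H$ with Jacobian $1-\eta\cdot\nabla w\ge1/2$. Hence, with $w$ and $\nabla w$ evaluated at $z$,
$$\beta(z)=\mathbb E_\eta\big[e^{wz\cdot\eta-w^2|\eta|^2/2}(1-\eta\cdot\nabla w)\big]>0.$$
Let $W=2\sqrt{Aa}$, $h_s(z)=\mathbb E_\eta e^{sz\cdot\eta-s^2|\eta|^2/2}$ and $h^*=\sup_{0\le s\le W}|h_s-1|$. Then
$$|\beta-1|\le h^*+2|\nabla w|(1+h^*)\le\tfrac32h^*+2|\nabla w|.$$
By Lemma 1 it remains to bound $\|h^*\|$.

By permutation symmetry, $\eta$ has mean zero and its covariance is a multiple of the identity of $H$, with trace at most 4. Let $\xi=\eta\cdot\eta'$ for an independent copy $\eta'$. Then $\mathbb E\xi=0$, $|\xi|\le4$ and $\mathbb E\xi^2\le16/m$. Gaussian integration gives $\int h_sh_{s'}\,d\gamma_H=\mathbb Ee^{ss'\xi}$. Differentiating in $s$ and $s'$, we obtain for $s\le W\le2A$
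$$\|\partial_sh_s\|^2=\mathbb E\big[\xi(e^{s^2\xi}-1)+s^2\xi^2e^{s^2\xi}\big]\le Cs^2/n.$$
Since $h_0=1$, it follows that $\|h^*\|\le\int_0^W\|\partial_sh_s\|\,ds\le Ca/\sqrt n$. ∎

**Lemma 3.** *For all real $b,r>0$,*
$$\int_{\mathbb R}\big(\chi b\,\varphi(t+r)-\varphi(t)\big)_+dt\le\frac{\chi b}2-\Phi(-a)+\varphi(a)(r-a)+C\,\frac{(b-1)^2+(r-a)^2}a .$$

*Proof.* The integrand is positive exactly on a left half-line. Thus the integral equals $\chi b\,\Phi(s)-\Phi(s-r)$ for some $s$. Put $\bar s=\min(|s|,1)$. After subtracting $\chi b/2-\Phi(-a)$, we are left with the sum of three terms:
$$\begin{aligned}
\chi(\Phi(s)-\tfrac12)-\Phi(s-a)+\Phi(-a)&=-\chi\int_0^s\varphi(t)(e^{at}-1)\,dt\le-ca\bar s^2,\\
\chi(b-1)(\Phi(s)-\tfrac12)&\le\bar s\,|b-1|,\\
\Phi(s-a)-\Phi(s-r)&\le\varphi(a)(r-a)+\bar s\,|r-a|+(r-a)^2.
\end{aligned}$$
The first line uses $|e^{at}-1|\ge e^{-A}a|t|$ for $|t|\le1$. The third uses Taylor's formula and $|\varphi(s-a)-\varphi(a)|\le\bar s$. To conclude, apply $y\bar s-ca\bar s^2\le y^2/(4ca)$ with $y=|b-1|+|r-a|$, and use $a\le A$. ∎

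**Proposition 1.** *Let $D\subseteq\mathbb R^n$ be measurable and $M=\{x:\gamma_n({\downarrow}x\setminus D)\le\tau(a)\}$. Then*
$$\chi\,\gamma_n(M)\le\gamma_n(D)+\chi/2-\Phi(-a)+Ca/n.$$

*Proof.* Take $(Z,Z')$ from Lemma 2 and an independent standard normal $T$. Set
$$x=Z+Tu,\qquad y=Z'+(T-w(Z'))u.$$
Then $x\sim\gamma_n$, and $y\le x$ by (1). With respect to $\gamma_n$, the point $y$ has density
$$\Lambda(z+tu)=\beta(z)\,\varphi(t+w(z))/\varphi(t).$$
Let $\omega=\min(\chi,1/\Lambda)$ and $E=\{\ell>R\}\cup\{\beta<1/2\}\subseteq H$. Splitting $\chi=(\chi-\omega(y))+\omega(y)$ gives
$$\chi\gamma_n(M)\le\mathbb E[\chi-\omega(y)]+\mathbb E[\omega(y);\,y\in D]+\mathbb P(Z'\in E)+\mathbb E[\omega(y);\,x\in M,\ y\notin D,\ Z'\notin E].$$

The first term is $\int(\chi\Lambda-1)_+\,d\gamma_n$. Apply Lemma 3 with $b=\beta(z)$ and $r=w(z)$, and integrate over $z$. Since $\int\beta\,d\gamma_H=1$, Lemmas 1 and 2 bound the result by $\chi/2-\Phi(-a)+Ca/n$.

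The second term is at most $\gamma_n(D)$, because $\omega\Lambda\le1$.

For the third, $\gamma_H(E)\le C/(nR^2)+4\|\beta-1\|^2\le Ca/n$. Hence $\mathbb P(Z'\in E)\le\gamma_H(E)+\|\beta-1\|\,\gamma_H(E)^{1/2}\le Ca/n$.

For the fourth, condition on $Z=z$. If $x\in M$ and $y\notin D$, then $y$ belongs to
$$S_z=\bigcup_{t:\ z+tu\in M}\big({\downarrow}(z+tu)\setminus D\big).$$
These sets are nested, so $\gamma_n(S_z)\le\tau(a)$. Let $k_z$ be the conditional density in Lemma 2. At a point $z'+tu$, the conditional density of $y$ with respect to $\gamma_n$ is $k_z(z')\Lambda/\beta(z')$. For $z'\notin E$, its product with $\omega$ is at most $2k_z(z')\le C(\rho/a)^m$. The fourth term is thus at most $C(\rho/a)^m\tau(a)=Ca/n$. ∎

### 5.2 Convergence

**Proposition 2.** *Let $n\ge2$ and $0<b\le A$. If $\mathrm{Vol}(G)\ge v(b)$, then $\max g\ge c\tau(b)$.*

*Proof.* Let $n$ be large. Apply Proposition 1 to $\underline Y$ and, after the reflection $x\mapsto-x$, to $\overline Y$. The gain exceeds $\tau(a)$ outside the two resulting sets $M$. Adding the two inequalities gives
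$$\chi\,\mathrm{Vol}\{g>\tau(a)\}\ge\mathrm{Vol}(G)-v(a)-C_1a/n.$$
Take $a=b(1-C_2/n)$ with $C_2=C_1/\varphi(A)$. Then $v(b)-v(a)\ge2C_1b/n$, so the right side is positive. Moreover $\tau(a)=(1-C_2/n)^n\tau(b)\ge c\tau(b)$.

Now let $n$ be below the threshold. Parametrize the cube by $x_0+t\mathbf 1$, with $x_0$ in one of its $n$ lower facets. The Jacobian is 1, so some such line meets $G$ in a set of parameters of measure at least $\mathrm{Vol}(G)/n$. This set is an interval, because $G$ contains every point lying between two of its points. With $s=\mathrm{Vol}(G)/(3n)$, we find $x$ such that $x\pm s\mathbf 1\in G$. The cubes of side $s$ just below and just above $x$ lie in $G$. Since $v(b)\ge2\varphi(A)b$ and $n$ is bounded, $g(x)\ge s^n\ge c\tau(b)$. ∎

**Theorem 1.** *For $n\ge2$ and $0<\delta\le\delta_0$, Algorithm 2 finds a $\delta$-approximation of any monotone partition with at most $CN^*$ queries, where $C$ depends only on $\delta_0$.*

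*Proof.* While $\mathrm{Vol}(G)\ge v(A)$, each query removes a volume of at least $c\tau(A)$. Since $A\ge2a_\delta$, this phase has at most $C/\tau(A)\le Cn2^{-m}N^*\le CN^*$ queries.

Afterwards write $\mathrm{Vol}(G)=v(b)$. Before each query, $a_\delta<b<A$. As $v'\le1$, the query decreases $b$ by at least $c\tau(b)$. By convexity it increases $b^{-m}$ by at least
$$mb^{-m-1}c\tau(b)\ge\tfrac c2\,\rho^{-m}.$$
There are therefore at most $1+C(\rho/a_\delta)^m$ further queries. Finally, $N^*\ge(\rho/A)^m\ge c$ absorbs the term 1. ∎

## 6 A Matching Lower Bound

Let $M^*=(\underline X^*,\overline X^*)$ be the partition whose positive points are those with no zero coordinate and $\sum_i\Phi^{-1}(x_i)\ge0$, where $\Phi^{-1}(1)=+\infty$. In Gaussian coordinates its boundary is $H$. A query on the boundary of the cube classifies no interior point of $M^*$, so we may ignore such queries.

**Lemma 4.** *Let $0<b\le A$, $w=b\min(\ell,2)$ and $y\in H$. Then*
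$$\gamma_H\{z:z-y\in w(z)\Delta\}\le C(b/\rho)^m.$$

*Proof.* A uniform point of $\Delta$ has the form $r\xi$, where $\xi\in\partial\Delta$ is independent of $r$, and $r$ has density $mr^{m-1}$ on $[0,1]$. Since $\mathbb Er^2=m/(m+2)$, we have $\mathbb E|\xi|^2=1$. By polar integration, (2) and $w\le b\ell$, the measure in question is at most $C(b/\rho)^m\,\mathbb EJ(\xi)$, where
$$J(\xi)=\int_{\{r>0:\ r\le w(y+r\xi)\}}m\Big(\frac r{w(y+r\xi)}\Big)^m\frac{dr}r .$$
Since $b/2\le w\le2b$, splitting the integral at $b/2$ shows that $J\le1+m\ln4$.

Suppose that $|\xi|\le\sqrt m/(8A)$. Then $r\mapsto w(y+r\xi)$ is $\frac12$-Lipschitz and has a unique fixed point $r_0$. The domain of integration is $(0,r_0]$, and on it $w(y+r\xi)\ge(r+r_0)/2$. The substitution $s=2r/(r+r_0)$ satisfies $dr/r\le2\,ds/s$, so $J\le2\int_0^1ms^{m-1}ds=2$.

The remaining values of $\xi$ have probability at most $64A^2/m$. Hence $\mathbb EJ\le C$. ∎

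**Lemma 5.** *Let $0<\delta\le\delta_0$ and $a=a_\delta$. There is a set $\mathcal B\subseteq\{z+tu:t<0\}$ with*
$$\delta/2+ca/n\le\gamma_n(\mathcal B)\le Ca,$$
*such that $\gamma_n(\mathcal B\cap{\downarrow}(y+tu))\le C\tau(a)$ for all $y\in H$ and $t\le0$.*

*Proof.* In the last assertion it suffices to take $t=0$. For large $n$, let $b=a(1+C_3/n)\le A$, $w=b\min(\ell,2)$ and
$$\mathcal B=\{z-tu:0<t<w(z)\}.$$
Clearly $\gamma_n(\mathcal B)\le2b$. Taylor's formula and Lemma 1 give
$$\gamma_n(\mathcal B)=\mathbb E\Phi(w)-\tfrac12\ge\Phi(b)-\tfrac12-Cb/n.$$
This is at least $\delta/2+a/n$ once $C_3$ is large enough. By (1), the substitution $t=sw(z)$, and Lemma 4 applied to $sb$,
$$\gamma_n(\mathcal B\cap{\downarrow}y)\le2b\int_0^1\gamma_H\{z:z-y\in sw(z)\Delta\}\,ds\le C\tau(b)\le Ce^{C_3}\tau(a).$$

For bounded $n$, take $\mathcal B=\{z-tu:0<t<2a\}$. Its measure lies between $\delta/2+\varphi(A)a$ and $2a$, and $\gamma_n(\mathcal B\cap{\downarrow}y)\le|\Delta|\int_0^{2a}t^m\,dt\le C\tau(a)$. ∎

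The reflected set $-\mathcal B$ has the corresponding properties on the positive side.

**Theorem 2.** *Let $n\ge2$ and $0<\delta\le\delta_0$. Suppose that a randomized learner makes at most $N$ queries and, on every monotone partition, returns a $\delta$-approximation with probability at least $3/4$. Then $N\ge cN^*$, where $c>0$ depends only on $\delta_0$.*

*Proof.* Run the learner on $M^*$, and put $a=a_\delta$. In a successful run, the gap has measure at most $\delta/2$ on at least one side of $H$. By symmetry we may assume that, with probability at least $3/8$, the run succeeds and this holds on the negative side. On that event, Lemma 5 shows that $\underline Y$ contains a fraction at least $c_1/n$ of $\mathcal B$.

Draw $k=\lceil3n/c_1\rceil$ points $x_1,\dots,x_k$ from $\gamma_n$ conditioned on $\mathcal B$, independently of each other and of the run. Given the event above, the probability that $\underline Y$ contains none of them is at most $e^{-3}<1/16$. Since $\gamma_n(\mathcal B)\ge\delta/2\ge\varphi(A)a$, the probability that some negative query lies above some $x_i$ is at most
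$$CkN\tau(a)/\gamma_n(\mathcal B)\le C_4N/N^*.$$

Suppose that $N\le N^*/(16C_4)$, and consider the partition with positive part $\overline X^*\cup\bigcup_i{\uparrow}x_i$. With probability greater than $3/8-1/16-1/16=1/4$, the learner with the same coins receives the same answers on it as on $M^*$, and puts some $x_i$ in $\underline Y$. That output is wrong. Hence, for some fixed choice of the $x_i$, the learner fails with probability greater than $1/4$, a contradiction. ∎

## 7 Convergence of Diagonal Search

We now fix $n$ and study Algorithm 1. Notation introduced in this section is local to it, and $\theta=1/(2n)$.

### 7.1 The basic decomposition

Let a box $B$ be cut at $\lambda\in(0,1)$, and put $\mu=1-\lambda$. Side $j$ of $B_\alpha$ has relative length $\sigma_j=\sigma_j(\alpha)\in\{\lambda,\mu\}$, and $B_\alpha$ has relative volume $p_\alpha=\prod_j\sigma_j$.

**Definition 3 (Minority and influences).** *Let $\nu(B)$ be the smaller of the relative volumes of $\underline X$ and $\overline X$ in $B$. Let $F_j(B)$ be the fraction of segments crossing $B$ parallel to axis $j$ on which both signs occupy positive length.*

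By monotonicity, when such a segment is cut in two, at most one piece retains both signs. Therefore
$$\sum_\alpha\frac{p_\alpha}{\sigma_j}F_j(B_\alpha)\le F_j(B),\qquad\text{and also}\qquad p_\alpha\,\nu(B_\alpha)\le\nu(B). \tag{3}$$

**Lemma 6.** *Suppose that $\lambda,\mu\ge\varepsilon$. Then $\nu(B)\ge\varepsilon^n$ and $\max_jF_j(B)\ge\varepsilon^n/(2n)$. If $\alpha$ is constant on a nonempty set $S$ of coordinates, then*
$$\nu(B_\alpha)\le\varepsilon^{-2n}\sum_{j\notin S}F_j(B).$$

*Proof.* The boxes $B_{0^n}$ and $B_{1^n}$ give the first bound. Rescale $B$ to the unit cube, and let $f_S$ be the average of the indicator of $\overline X$ over the coordinates outside $S$. The Efron–Stein inequality [4, Thm. 3.1] states that the variance of a function of independent variables is at most the sum of its expected one-coordinate variances. Applied with the coordinates in $S$ fixed, it yields
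$$\int f_S(1-f_S)\le\sum_{j\notin S}F_j(B).$$
For $S=\emptyset$ the left side is at least $\nu(B)/2$, which gives the second bound.

Where all coordinates in $S$ exceed $\lambda$, we have $f_S\ge\varepsilon^n$. The negative volume of this region is therefore at most $\varepsilon^{-n}\sum_{j\notin S}F_j(B)$. Dividing by $p_\alpha\ge\varepsilon^n$ proves the last bound when $\alpha=1$ on $S$. The other case is symmetric. ∎

**Lemma 7.** *If $|S|=k\ge1$ and $0<\lambda<1$, then*
$$\Gamma_k(\lambda):=\sum_{\alpha\text{ not constant on }S}p_\alpha^{1-3\theta}\prod_{j\in S}\sigma_j^{2/k}<1.$$

*Proof.* The sum is empty for $k=1$. Let $k\ge2$ and, by symmetry, $\lambda\le\mu$. Draw $\alpha$ with probabilities $p_\alpha$, so that the $\sigma_j$ are independent. Let $E$ be the event that $\alpha$ is not constant on $S$. Put $\bar\sigma=\prod_{j\in S}\sigma_j^{1/k}\le1$ and $q=k/n$. Since $\bar\sigma^{2-3q/2}\le\bar\sigma^{2(1-q)}$, the inequalities of Hölder and Jensen give
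$$\Gamma_k=\mathbb E[1_E\,\bar\sigma^{2-3q/2}]\,\big(\mathbb E\sigma_1^{-3/(2n)}\big)^{n-k}\le\mathbb P(E)^q\,\Pi^{1-q},\qquad \Pi=\mathbb E[1_E\,\bar\sigma^2]\,\big(\mathbb E\sigma_1^{-3/(2k)}\big)^k.$$
As $\mathbb P(E)<1$, it suffices to prove $\Pi\le1$.

Write $t=\lambda/\mu=e^{-kx}$ with $x\ge0$, and let $f(x)=e^{3x/2}+e^{-2x}-2$. Using $\mu=1/(1+t)$,
$$\begin{aligned}
\Pi&\le\mu^{k+2}\big[(1+te^{-2x})^k-1\big]\cdot\mu^{k-3/2}(1+te^{3x/2})^k\\
&\le\big[1-(1+te^{-2x})^{-k}\big]\left[\frac{(1+te^{-2x})(1+te^{3x/2})}{(1+t)^2}\right]^k\le(1-e^{-P})\,e^{Q},
\end{aligned}$$
where $P=kte^{-2x}$ and $Q=kt\,f(x)_+$. We thus need $e^{-P}+e^{-Q}\ge1$. Note that $kt\le1/(ex)$, and that $f$ is convex with $f(0)=0$, $f(1/7)<0$ and $0<f(1/4)<0.062$.

- If $x\le1/7$, then $Q=0$.
- If $1/7\le x\le1/4$, then $P\le7e^{-9/7}<2$ and $Q\le4f(1/4)/e<0.1$, and $e^{-2}+e^{-0.1}>1$.
- If $1/4\le x\le1$, then $f(x)+e^{-2x}\le3x$, by convexity and a check of the endpoints. Hence $P+Q\le3/e$.
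- If $x\ge1$, then $kt\le2e^{-2x}$ and $f(x)+e^{-2x}\le e^{3x/2}$. Hence $P+Q\le2e^{-1/2}$.

In the last two cases $P+Q<2\ln2$, so $e^{-P}+e^{-Q}\ge2e^{-(P+Q)/2}>1$. ∎

**Proposition 3.** *There is a constant $D_n$, depending only on $n$, such that for every monotone partition*
$$\sum_B\mathrm{Vol}(B)^{1-\theta}\le D_n,$$
*where $B$ ranges over $X$ and all its descendants.*

*Proof.* We choose positive constants $\varepsilon,\zeta,\omega,\eta,K$ in this order, depending only on $n$, with $\omega\le1/24$ and $\zeta\le1/4$. Define
$$\psi_\emptyset=1,\qquad\psi_S=\nu^\omega\prod_{j\in S}F_j^{2/(3|S|)}\quad(S\ne\emptyset),\qquad\psi=\sum_SK^{|S|}\psi_S.$$
For a function $h$ on boxes let $Th(B)=\sum p_\alpha^{1-\theta}h(B_\alpha)$, the sum being over the children of $B$. We claim that $T\psi\le(1-\zeta)\psi$. This is trivial for a box without children.

By (3), $\psi_S(B_\alpha)\le p_\alpha^{-\omega-2/3}\psi_S(B)$. Also $1-\theta-\omega-2/3\ge1/24$, and every child has $p_\alpha\le\min(\lambda,\mu)$. Thus
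$$T\psi_S\le2^n\min(\lambda,\mu)^{1/24}\,\psi_S. \tag{4}$$
With $\varepsilon=2^{-24(n+1)}$, this proves the claim when $\min(\lambda,\mu)<\varepsilon$.

Assume from now on that $\lambda,\mu\ge\varepsilon$. By Lemma 7 and continuity, choose $\zeta$ so that $\Gamma_k^{1/3}\le1-4\zeta$ on $[\varepsilon,1-\varepsilon]$ for all $k$. Then choose $\omega,\eta,K$ so that
$$\varepsilon^{-n\omega}(1-4\zeta)\le1-3\zeta,\qquad \eta<\frac{\varepsilon^n}{2n},\qquad 2^n(n\eta\varepsilon^{-3n})^\omega\le\zeta,\qquad K=\frac{4^n}{\zeta\eta\varepsilon^n}.$$
There are two kinds of sets $S$.

*Sets with $F_j(B)\le\eta$ for all $j\notin S$.* By Lemma 6, $k=|S|\ge1$. Summing over the $\alpha$ that are not constant on $S$, Hölder's inequality and (3) give
$$\begin{aligned}
\sum_\alpha p_\alpha^{1-\theta}\prod_{j\in S}F_j(B_\alpha)^{\frac2{3k}}
&=\sum_\alpha\Big(p_\alpha^{1-3\theta}\prod_{j\in S}\sigma_j^{2/k}\Big)^{\frac13}\prod_{j\in S}\Big(\frac{p_\alpha F_j(B_\alpha)}{\sigma_j}\Big)^{\frac2{3k}}\\
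&\le\Gamma_k(\lambda)^{1/3}\prod_{j\in S}F_j(B)^{\frac2{3k}}.
\end{aligned}$$
Since $\nu(B_\alpha)\le1\le\varepsilon^{-n}\nu(B)$, these children contribute at most $(1-3\zeta)\psi_S(B)$ to $T\psi_S(B)$. For the other children, Lemma 6 gives $\nu(B_\alpha)\le n\eta\varepsilon^{-3n}\nu(B)$, and (3) gives $F_j(B_\alpha)\le F_j(B)/p_\alpha$. They contribute at most $\zeta\psi_S(B)$. Hence $T\psi_S\le(1-2\zeta)\psi_S$.

*Sets with $F_j(B)>\eta$ for some $j\notin S$.* Influences are at most 1 and $\nu(B)\ge\varepsilon^n$, so $\psi_{S\cup\{j\}}\ge\eta\varepsilon^n\psi_S$. Therefore $K^{|S|}\psi_S\le\psi/(K\eta\varepsilon^n)$. By (4), all such sets together contribute at most $\zeta\psi$ to $T\psi$.

This proves the claim. Since $1\le\psi\le(1+K)^n$, the sum of $\mathrm{Vol}(B)^{1-\theta}$ over generation $d$ is at most $(1-\zeta)^d(1+K)^n$. We may take $D_n=(1+K)^n/\zeta$. ∎

**Theorem 3.** *Let $n\ge2$ and $0<\delta<1$. With exact line searches, Algorithm 1 stops within $D_n^{2n}\,\delta^{-(2n-1)}$ steps on every monotone partition. If $\delta\le\delta_0$, it needs at least $cN^*=\Omega_n(\delta^{-(n-1)})$ steps on $M^*$.*

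*Proof.* Boxes are treated in order of non-increasing volume. Suppose that step $i$ treats a box of volume $V$. Proposition 3 gives $iV^{1-\theta}\le D_n$. Just before this step, it also gives $\delta<\mathrm{Vol}(L)\le D_nV^\theta$. Eliminating $V$ yields $i\le D_n(D_n/\delta)^{2n-1}$.

On $M^*$, the final undecided volume is at most $\delta/2$ on one side, say the negative one. The boxes classified as negative then cover a measure of at least $ca_\delta/n$ of the set $\mathcal B$ of Lemma 5. Up to a null set, each of them is an increasing union of boxes lying below negative points. Each therefore covers at most $C\tau(a_\delta)=Ca_\delta/(nN^*)$ of $\mathcal B$. ∎

### 7.2 The merged decomposition

In [3, Sect. 5.1], children are merged into $2n-3$ boxes indexed by words over $\{0,1,\star\}$, where $\star$ leaves a side uncut:
$$\mathbb A^3=\{10\star,\ \star10,\ 0{\star}1\},\qquad\mathbb A^n=\star\mathbb A^{n-1}\cup\{10^{n-1},01^{n-1}\}.$$
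This shortens the list, but the first side is rarely cut.

**Proposition 4.** *Let $n\ge4$, $0<\delta\le1/2$ and $\overline X=\{x:x_1\ge1/2\}$. With exact line searches, merged children and no propagation, Algorithm 1 takes at least $\frac\delta4(2\delta)^{-2^{n-2}}$ steps.*

*Proof.* Call a box *full* if its first side is $[0,1]$. A full box is cut at $\lambda=1/2$. Its full children are those indexed by $\star\mathbb A^{n-1}$. Each has relative volume at most $1/4$, and together they have relative volume $1-s$, where $s=2^{2-n}$.

Let $d$ be the largest integer with $(1-s)^d\ge2\delta$. An untreated full box of generation $d$ is still contained in a box of $L$. So after $N$ steps $\mathrm{Vol}(L)\ge2\delta-N4^{-d}$, and termination requires $N\ge\delta4^d$. Since $1-s\ge4^{-s}$, the maximality of $d$ gives $4^{d+1}>(2\delta)^{-1/s}$. ∎

## 8 Conclusions

For $\delta$ bounded away from 1, the query complexity of approximating a monotone partition from both sides is $N^*$ up to a constant factor, uniformly in the dimension and the accuracy. Randomization saves at most a constant factor, and a half-space in Gaussian coordinates is a hardest instance up to such a factor.

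For basic diagonal search with exact line searches, the worst-case exponent lies between $n-1$ and $2n-1$. We have not determined its exact value. Nor have we analyzed the propagation of dominance in [3, Sect. 5.2], which may compensate for the loss caused by merging boxes.
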